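# Sharp Limits of Inner Product Matrix Estimation for I.I.D. Data under Unknown Sample-Wise Missingness

Claude

*Autonomous unpublished manuscript*

## Abstract

Eigenvalue correction (Yu et al., 2025) estimates the inner product matrix of incomplete data. Its error guarantee covers i.i.d. data missing completely at random, but the method is also proposed for unknown missing mechanisms. We determine how far such a guarantee can extend. We take $n$ samples with $d$ i.i.d. standardized features of finite fourth moment, and let $d/n\to c$. Samples are masked independently, by an unknown rule that may read their values, and each entry is missing with probability at most $r$.

For bounded data, the minimax squared error relative to ignoring the data has order $\min\{1,\ r+r^{3/2}\sqrt c\}$. For Gaussian data, the term $r$ becomes $r\log(e/r)$. For every entry law, no estimator improves on the identity matrix as $r^3c\to\infty$, even with unlimited reference data. For bounded data with $c\ge1$, eigenvalue correction has worst-case error of order $\min\{1,r\sqrt c\}$, even with oracle eigenvalues. When $c^{-1/2}\ll r\ll c^{-1/3}$, its error tends to one, while that of a convex program using the missing pattern tends to zero.

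## Keywords

Inner Product Matrix Estimation, Missing Not at Random, Minimax Lower Bound, Random Matrix Theory

## 1 Introduction

Similarity search on a data matrix $X\in\mathbb R^{d\times n}$ relies on $S^*=X^\top X/d$. When entries are missing, each inner product can be averaged over the jointly observed features, which gives an initial estimate $S^o$. Yu, Zeng, Mao and Li [1] improve $S^o$ by **eigenvalue correction**: they keep its eigenvectors and replace its eigenvalues. They prove an error reduction for i.i.d. data missing completely at random (MCAR). Their second algorithm takes eigenvalues from a complete reference sample and assumes no missing mechanism. Its accuracy outside MCAR is supported by experiments only.

Existing theory leaves this case open, for two reasons. **(1) Different Scale:** The closest lower bounds are those of Yu and Ma [2], for cosine similarities of worst-case data. Their random masks are independent of the data. For adversarial erasure of a fraction $r$ of each flat vector, their rate is $r^2$ per entry. This does not resolve the scale $1/d$ of squared similarities between i.i.d. samples. **(2) Different Target:** Minimax results for data missing not at random [3, 4] and for adversarial erasures [5] concern population parameters. In our problem the population law is known, and the target is the realized matrix $S^*$.

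We keep the i.i.d. data model of [1], let the mask depend on the data, and ask:

> **Q1.** *How accurately can any method estimate $S^*$ when the mechanism is unknown?*
>
> **Q2.** *Can a correction of eigenvalues reach that accuracy?*

We answer both for mechanisms that treat samples independently.

• **Lower Bound:** We construct mechanisms that read one sample at a time and make $S^*-I$ asymptotically unpredictable once $r\gg(n/d)^{1/3}$. This holds for every standardized entry law with a finite fourth moment (Theorem 2).

• **Matching Estimator:** We penalize the spectral norm of one principal submatrix per feature. This gives the minimax rate, with no logarithmic gap, for bounded and for Gaussian data (Theorems 3 and 4).

• **Limit of Eigenvalue Correction:** For bounded data and $d\ge n$, we find the exact order of the best eigenvalue correction. It breaks down at the smaller missing rate $(n/d)^{1/2}$ (Theorem 5).

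**Table 1: Limiting relative squared error for bounded i.i.d. data with $d/n\to c\ge1$.**

| Mechanism | Estimators | Optimal error |
|---|---|---|
| MCAR | all | $2r-r^2$ |
| unknown, sample-wise | all | $\asymp\min\{1,\ r+r^{3/2}\sqrt c\}$ |
| unknown, sample-wise | eigenvalue corrections | $\asymp\min\{1,\ r\sqrt c\}$ |

**Notations.** Features are indexed by $a$ and samples by $i,j$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. $A[T]$ is a principal submatrix, $\operatorname{off}A$ is $A$ with its diagonal set to zero, $\operatorname{sym}A=(A+A^\top)/2$, and $[A,B]=AB-BA$. $J$ is the all-ones matrix. Constants in $\lesssim$ and $\asymp$ depend only on the entry law.

## 2 Preliminaries

### 2.1 Model and Risk

Throughout, $X=[x_1,\dots,x_n]$ has i.i.d. entries from a law $\nu$ with mean 0, variance 1 and finite fourth moment. The vector $m_i\in\{0,1\}^d$ marks the missing entries of $x_i$. For $r\in(0,1)$, the class $\mathcal M(r)$ of **sample-wise mechanisms** is defined by two conditions:

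$$(x_1,m_1),\dots,(x_n,m_n)\text{ are independent},\qquad \mathbb P(m_{ai}=1)\le r\ \text{ for all }a,i.$$

The dependence of $m_i$ on $x_i$ is arbitrary. All our hard instances also make the pairs $(x_i,m_i)$ identically distributed.

The observation $X^o$ has a symbol $*$ in each missing position, and $\tilde X$ has a zero there. Let $N_{ij}$ count the features observed in both $x_i$ and $x_j$. Then $S^o_{ij}=\langle\tilde x_i,\tilde x_j\rangle/N_{ij}$, with $S^o_{ij}=0$ if $N_{ij}=0$.

We use the loss
$$L(\hat S)=\frac d{n^2}\|\hat S-S^*\|_F^2 .$$
Since $\mathbb EL(I)\to1$, a risk of one means no gain over ignoring the data. Let $R(r,c)$ denote any limit point of
$$\inf_{\hat S}\ \sup_{\mathcal M(r)}\ \mathbb EL(\hat S)\qquad\text{as }n\to\infty,\ d/n\to c\in(0,\infty).$$
Our bounds hold for every limit point, and limits in $r$ or $c$ are taken afterwards. Estimators may know $\nu$ and may randomize, so they can simulate a reference sample of any size.

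### 2.2 The MCAR Benchmark and Its Limitation

**Lemma 1 (Known Unbiased Mechanisms).** *Erase each entry independently with probability $\pi(x)$, where $x$ is its value and $\mathbb E[x\pi(x)]=0$. Put $\tau=\mathbb E[x^2\pi(x)]$. The smallest risk tends to $1-(1-\tau)^2$. For MCAR this is $2r-r^2$.*

Under MCAR there is little room to improve on [1]. For $d\ge n$, its first algorithm returns $(1-r)S^o+rI$. Given a mask with $N_{ij}>0$, an off-diagonal entry has mean squared error $(1-r)^2/N_{ij}-2(1-r)/d+1/d$. The risk therefore tends to $2r$.

Value-dependent masks behave differently. Take uniform $\pm1$ data and erase each $-1$ with probability $2r\le1$. All off-diagonal entries of $S^o$ concentrate at $r^2/(1-r)^2$, so $S^o$ has an eigenvalue of order $n$. Algorithm 1 of [1] only rescales it, and Algorithm 2 with $k\ge1$ keeps it. Both risks diverge. Removing that eigenvalue repairs this example. The next section gives examples that no method can repair.

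## 3 A Lower Bound for All Estimators

### 3.1 Proposed Missing Mechanism

Fix $\psi:\mathbb R\to[-1,1]$ with
$$\mathbb E\psi(x)=0,\qquad \mu:=\mathbb E[x\psi(x)]>0,\qquad\sigma^2:=\mathbb E\psi(x)^2.$$
Rescaled centered truncations of $x$ qualify, and they bring $\mu/\sigma$ arbitrarily close to 1.

To **tilt** an entry $x$ by $t\in[-1,1]$, erase it with probability $\frac12(1-t\psi(x))$. The entry is then missing with probability $1/2$ for every $t$, and its zero-filled value has mean $\mu t/2$.

Fix $\epsilon\in(0,1]$, an integer $q\ge4$, and $\rho\in(0,r]$. There are $M=qn$ *types*. Type $u$ has a rate $\rho_u\in(0,1/2]$. These rates take at most two values, independent of $n$, and their average is at most $\rho$. Put $b=b_0/\sqrt{\rho M}$ for a small absolute constant $b_0$. We draw a mechanism as follows.

1. Draw a symmetric $M\times M$ matrix $B$ with zero diagonal. Its upper entries are i.i.d. with density $w(t)=b^{-1}\cos^2(\pi t/2b)$ on $[-b,b]$.
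2. For each feature $a$, draw a set $V_a$ that contains each type $u$ independently with probability $\rho_u$.
3. Let $\mathcal E$ be the event that $|V_a|\le2\rho M$ and $\|B[V_a]\|\le1/4$ for all $a$. If $\mathcal E$ fails, the mechanism erases nothing. Otherwise, draw independent vectors $z_a\sim\mathcal N(0,I+B[V_a])$, indexed by $V_a$.
4. With these objects fixed, each sample picks a uniform type $u$. For every $a$ with $u\in V_a$, its $a$-th entry is independently tilted by $\sin(\epsilon z_{au})$.

On $\mathcal E$, feature $a$ is missing with probability $|V_a|/2M\le r$. So every mechanism drawn belongs to $\mathcal M(r)$.

The exponent $1/3$ has a short informal explanation. Two types are tilted together on a fraction $\rho^2$ of the features. Their observed inner product is therefore shifted by about $\rho^2B_{uv}$, which has size $\rho^{3/2}/\sqrt n$. This shift hides the true value, of size $1/\sqrt d$, when $\rho^3\gg n/d$.

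The construction needs only the small submatrices $I+B[V_a]$ to be positive semi-definite. This allows entries larger by a factor $\rho^{-1/2}$ than global positivity would. The gap between local and global positivity has been studied in optimization [6].

### 3.2 Error Bound

**Theorem 2 (Lower Bound).** *For every $\nu$ as in Section 2.1 and all $r\in(0,1)$, $c>0$,*
$$R(r,c)\gtrsim\min\{1,\ r+r^{3/2}\sqrt c\}.$$
*Moreover, $R(r,c)\to1$ whenever $r^3c\to\infty$.*

The proof, in Appendix A.2, uses the score argument behind the van Trees inequality [7]. Its main step is a pointwise bound on the score for $B_{uv}$, which holds even if all other entries of $B$ are revealed. Below the threshold, the hard instance has a few heavily tilted types and many lightly tilted ones.

## 4 A Matching Estimator

### 4.1 Proposed Local Spectral Penalization

Let $T_a=\{i:m_{ai}=1\}$. The missing values of feature $a$ contribute a rank-one error supported on $T_a\times T_a$. This support is observed, and the off-diagonal part of $S^*$ has small spectral norm on it. We use this as a penalty.

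---

**Algorithm 1 Local Spectral Penalization (LSP)**

**Input:** $X^o$, and a bound $K$ on the absolute values of the entries.

1. Compute $\tilde G=\operatorname{off}(\tilde X^\top\tilde X)$ and the sets $T_1,\dots,T_d$.
2. Define $\Omega(W)=\sum_a|T_a|\,\|W[T_a]\|$.
3. Let $\hat G$ minimize $\frac12\|W-\tilde G\|_F^2+K^2\Omega(W)$ over symmetric $W$ with zero diagonal.
4. **Return** $\hat S=I+\hat G/d$.

---

Step 3 is a semidefinite program of polynomial size. It needs neither $r$ nor a reference sample.

**Theorem 3 (Upper Bound).**

*(a) If $\nu$ is bounded, LSP satisfies $\limsup_n\sup_{\mathcal M(r)}\mathbb EL(\hat S)\lesssim r+r^{3/2}\sqrt c$.*

*(b) If $\nu$ is sub-Gaussian, then $R(r,c)\lesssim r\log(e/r)+r^{3/2}\sqrt c$.*

*(c) For every $\nu$ as in Section 2.1, $R(r,c)\to0$ whenever $r\to0$ and $r^3c\to0$.*

The proof is in Appendix A.3. It splits the error into linear and quadratic parts and controls the latter by convexity, as Yu and Ma [2] do for their projection estimator. The additional difficulty is that $T_a$ depends on the data, and a union bound over possible sets would lose a logarithm. Marton's transportation inequality avoids this loss.

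### 4.2 Optimality Analysis

**Theorem 4 (Minimax Rate).** *Uniformly in $r\in(0,1)$ and $c>0$,*
$$R(r,c)\asymp\begin{cases}\min\{1,\ r+r^{3/2}\sqrt c\},&\nu\text{ bounded},\\[2pt] \min\{1,\ r\log(e/r)+r^{3/2}\sqrt c\},&\nu=\mathcal N(0,1).\end{cases}$$
*For every $\nu$ as in Section 2.1, $R(r,c)\to0$ if and only if $r\to0$ and $r^3c\to0$.*

**Remark.** *Under MCAR the optimal relative error does not depend on $c$. Under an unknown sample-wise mechanism, at any fixed $r>0$, it tends to one as $c$ grows.*

## 5 The Limit of Eigenvalue Correction

An eigenvalue correction has the form $U\hat\Lambda U^\top$, where $U$ is an orthonormal eigenbasis of $S^o$ and $\hat\Lambda$ is diagonal. Equivalently, it is a symmetric matrix that commutes with $S^o$. This covers Algorithms 1 and 2 of [1] and projection onto the positive semi-definite cone. It does not cover the blockwise Algorithm 3 of [1].

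We let an oracle choose the correction after seeing $S^*$. Let $R_{\rm EC}(r,c)$ denote any limit point of
$$\sup_{\mathcal M(r)}\ \mathbb E\min\{L(\hat S):\hat S=\hat S^\top,\ [\hat S,S^o]=0\}.$$

**Theorem 5 (Optimal Eigenvalue Correction).** *Let $\nu$ be bounded and $c\ge1$. Then*
$$R_{\rm EC}(r,c)\asymp\min\{1,r\sqrt c\},\qquad 1-R_{\rm EC}(r,c)\lesssim(r^2c)^{-1/6}.$$
*The bound $O(r\sqrt c)$ needs no oracle. It is attained by resetting to 1 every eigenvalue of $S^o$ at distance more than $C_\nu c^{-1/2}$ from 1, for a suitable constant $C_\nu$.*

The proof is in Appendix A.5. Together with Theorem 3(a), it answers Q2.

**Corollary 6 (Separation).** *Let $\nu$ be bounded, and let $r^2c\to\infty$ and $r^3c\to0$. The limiting worst-case risk of oracle eigenvalue correction tends to 1, and that of LSP tends to 0.*

## 6 Extension to Euclidean Distance

Let $D^*_{ij}=\|x_i-x_j\|^2$, and use the loss $\|\hat D-D^*\|_F^2/(4dn^2)$.

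**Theorem 7 (Euclidean Distance).** *For every $\nu$ as in Section 2.1, the minimax risk for $D^*$ over $\mathcal M(r)$ is at least that for $S^*$, up to $o(1)$. For uniform $\pm1$ data the two risks are equal.*

Thus, as $r^3c\to\infty$, no estimate of the Hamming distances between random binary codes has smaller worst-case mean squared error, to leading order, than the constant $d/2$.

## 7 Conclusion

For i.i.d. data under unknown sample-wise mechanisms, the critical missing rate for estimating $S^*$ has order $(n/d)^{1/3}$ when $d/n$ is large. For bounded data, keeping the eigenvectors of $S^o$ lowers it to $(n/d)^{1/2}$. These are asymptotic worst-case results with unoptimized constants. They do not address correlated features, and they do not contradict the experiments in [1].

## A Proof

All $o(1)$ and $O(1)$ terms refer to $n\to\infty$ with the other parameters fixed. An event is *negligible* if its probability is exponentially small in $n$. Besides the Marchenko–Pastur law [9], we use four known facts.

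**(F1)** [8, Cor. 4.4.8] If $A$ is a symmetric $k\times k$ matrix whose upper entries are independent, centered and in $[-1,1]$, then $\mathbb P(\|A\|>C(\sqrt k+t))\le4e^{-t^2}$.

**(F2)** [8, Thm. 4.6.1] If $A$ is $k\times l$ with i.i.d. standardized entries bounded by $K$, then $\|A^\top A-kI\|\le C_K(\sqrt{kl}+l)$ with probability at least $1-2e^{-l}$. Combined with the Bai–Yin theorem [9, Ch. 5], this gives
$$\mathbb E\|A^\top A-kI\|\le(1+o(1))(2\sqrt{kl}+l)$$
when the entry law is fixed and $k/l$ has a positive finite limit.

**(F3)** [10; 11, Thm. 1] If $P$ is a product law on $\mathbb R^d$ and $Q\ll P$, there is a coupling of $x\sim Q$ and $x'\sim P$ with
$$\mathbb E\sum_a\mathbb P(x_a\ne x'_a\mid x)^2\le2\,\mathrm{KL}(Q\|P).$$

**(F4)** [12] Let $z\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and put $\theta=\Sigma_{uv}=\Sigma_{vu}$ for $u\neq v$. If $F$ is smooth with bounded derivatives, then $\partial_\theta\mathbb EF(z)=\mathbb E\,\partial_u\partial_vF(z)$.

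### A.1 Proof of Lemma 1

Given $X^o$, the missing entries are independent and centered. So for $i\ne j$ the posterior mean of $\langle x_i,x_j\rangle$ is $\langle\tilde x_i,\tilde x_j\rangle$. These two variables have second moments $d$ and $d(1-\tau)^2$, and the Bayes error is the difference. The diagonal contributes $O(1/n)$ to the risk. □

### A.2 Proof of Theorem 2

The worst-case risk is at least the average risk over the mechanisms of Section 3.1. By Hoeffding's inequality and (F1) with $t=\sqrt{\rho M}$, the event $\mathcal E^c$ is negligible if $b_0$ is small enough.

Reveal the types $u_1,\dots,u_n$ to the estimator and condition on them. Fix $i\ne j$, and suppose that $u=u_i$ and $v=u_j$ each occur exactly once. Put $g=\langle x_i,x_j\rangle$. We claim that, uniformly over estimators $\hat g$ and such type assignments,
$$\frac1d\,\mathbb E(\hat g-g)^2\ \ge\ \frac{(\mu/\sigma)^4e^{-2\epsilon^2}}{\dfrac1{(1-\rho_u)^2(1-\rho_v)^2}+\dfrac{C_0\,q\rho}{c\,\epsilon^4\sigma^4\rho_u^2\rho_v^2}}-o(1),\tag{A.1}$$
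where $C_0=16\pi^2/b_0^2$.

**Step 1: An auxiliary model.** Write $\theta=B_{uv}$, and let $B^0$ be $B$ with its $(u,v)$ and $(v,u)$ entries set to zero. Call a set $V$ *good* if $\|B^0[V]\|\le1/2$. Goodness does not depend on $\theta$, and subsets of good sets are good.

In the auxiliary model we do not test $\mathcal E$. We draw $z_a\sim\mathcal N(0,I+B[V_a])$ if $V_a$ is good, and $z_a\sim\mathcal N(0,I)$ otherwise. For large $n$ we have $b\le1/4$. These covariances are then positive definite, and the two models coincide on $\mathcal E$. In the auxiliary model the $d$ rows, with their masks, are i.i.d. given $B$.

Since $\mathbb Eg^4=O(d^2)$, clipping $\hat g$ to $[-d,d]$ increases its $L^2$ error by at most $\|(|g|-d)_+\|_{L^2}=O(1)$. For a clipped estimator, $\mathcal E^c$ contributes $o(1)$ to the squared error in either model, by Cauchy–Schwarz. It therefore suffices to prove (A.1) for bounded $\hat g$ in the auxiliary model.

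**Step 2: The score of one row.** Set $\psi(*)=0$. Given $B$, an observed row $y$ has density
$$p_\theta(y)=\sum_V\mathbb P(V)\,\mathbb E\Big[\prod_{k=1}^n\phi_k\ \Big|\ V\Big],\qquad
\phi_k=\begin{cases}\mathbf 1\{y_k\ne*\},&u_k\notin V,\\ \frac12\big(1+\sin(\epsilon z_{u_k})\psi(y_k)\big),&u_k\in V,\end{cases}$$
with respect to $(\nu+\delta_*)^{\otimes n}$. The expectation is over $z$.

Only terms with $V$ good and $u,v\in V$ depend on $\theta$. In these terms, only $\phi_i$ involves $z_u$ and only $\phi_j$ involves $z_v$. By (F4),
$$\partial_\theta p_\theta(y)=\frac{\epsilon^2}4\psi(y_i)\psi(y_j)\sum_{\substack{V\text{ good}\\u,v\in V}}\mathbb P(V)\,\mathbb E\Big[\cos(\epsilon z_u)\cos(\epsilon z_v)\prod_{k\ne i,j}\phi_k\ \Big|\ V\Big].$$
This vanishes if $y_i=*$ or $y_j=*$.

Otherwise, use $\phi_k\ge0$ to bound the cosines by 1, and compare $V$ with the good set $V'=V\setminus\{u,v\}$. The Gaussian coordinates indexed by $V'$ have the same law under $V$ and $V'$. Under $V'$ we have $\phi_i=\phi_j=1$. Also,
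$$\frac{\mathbb P(V)}{\mathbb P(V')}=\frac{\rho_u\rho_v}{(1-\rho_u)(1-\rho_v)}.$$
The map $V\mapsto V'$ is injective, so
$$|\partial_\theta p_\theta(y)|\le\lambda\,|\psi(y_i)\psi(y_j)|\,p_\theta(y),\qquad\lambda=\frac{\epsilon^2\rho_u\rho_v}{4(1-\rho_u)(1-\rho_v)}.$$
Thus the score $\ell=\partial_\theta\log p_\theta$ is bounded and is centered given $B$. It vanishes unless both entries are observed, and $\mathbb E\ell^2\le\lambda^2\sigma^4$.

**Step 3: The covariance inequality.** Let $\ell_a$ be the score of row $a$, and set
$$\Lambda=\frac{w'(\theta)}{w(\theta)}+\sum_a\ell_a .$$
This is the logarithmic $\theta$-derivative of the joint density of $(\theta,X^o)$ given $B^0$. Since $w(\pm b)=0$, integrating in $\theta$ gives $\mathbb E[\hat g\Lambda]=0$. Conditional independence of the rows gives
$$\mathbb E\Lambda^2\le\pi^2/b^2+d\lambda^2\sigma^4.$$

The matrix $X$ is independent of $B$, and $\ell_a=0$ unless both $x_{ai}$ and $x_{aj}$ are observed. Hence
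$$\mathbb E[g\Lambda]=d\,\mathbb E[\tilde x_{1i}\tilde x_{1j}\ell_1]=d\,\mathbb E\big[\partial_\theta\mathbb E(\tilde x_{1i}\tilde x_{1j}\mid B)\big].$$
For standard normals with correlation $\theta$, we have $\mathbb E[\sin(\epsilon z_u)\sin(\epsilon z_v)]=e^{-\epsilon^2}\sinh(\epsilon^2\theta)$. Therefore
$$\mathbb E(\tilde x_{1i}\tilde x_{1j}\mid B)=\frac{\mu^2}4\,e^{-\epsilon^2}\sinh(\epsilon^2\theta)\ \mathbb P(u,v\in V_1,\ V_1\text{ good}\mid B^0).$$
Differentiating and using $\cosh\ge1$ gives
$$\mathbb E[g\Lambda]\ge\frac d4\,\mu^2\epsilon^2e^{-\epsilon^2}(\rho_u\rho_v-o(1)).$$
By Cauchy–Schwarz, $\mathbb E(\hat g-g)^2\ge(\mathbb E[g\Lambda])^2/\mathbb E\Lambda^2$. Substituting $b^2=b_0^2/(\rho qn)$ proves (A.1).

**Step 4: Choice of parameters.** Given distinct $u_i,u_j$, no other sample takes either type with probability at least $1-2/q$.

For the rate, fix $\psi$ and take $\epsilon=1$, $q=4$, $\rho=r$. Put $\alpha=r^{3/2}\sqrt c$. Lemma 1 gives $R\ge r$, so we may assume $\alpha\ge r$.

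- If $\alpha\le1/2$, give $\lfloor\alpha M\rfloor$ types the rate $r/(2\alpha)$ and all others the rate $r/2$. The average rate is at most $r$. For a pair with one type of each kind, $\rho/(c\rho_u^2\rho_v^2)=16$, so (A.1) is bounded below by a constant. The expected fraction of such pairs with unrepeated types is $\gtrsim\alpha$. Hence $R\gtrsim\alpha$.
- If $\alpha>1/2$, give every type the rate $r/2$. Then $\rho/(c\rho_u^2\rho_v^2)\le64$, and $R\gtrsim1$.

For the limit, take $\epsilon\le1/2$ and $\rho_u=\rho=\min\{r,\epsilon\}$. Then $c\rho^3\ge\epsilon^3r^3c\to\infty$, and (A.1) gives
$$\liminf R\ge(1-2/q)(\mu/\sigma)^4e^{-2\epsilon^2}(1-\epsilon)^4.$$
Let $q\to\infty$, $\epsilon\to0$ and $\mu/\sigma\to1$. The estimator $I$ gives $R\le1$. □

### A.3 Proof of Theorem 3

We prove a bilinear statement that covers all three parts. Let $f,h$ be centered under $\nu$, with bounds $K_f,K_h$ and standard deviations $\sigma_f,\sigma_h$. Apply them entrywise and put
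$$G=G^{f,h}=\operatorname{off}\operatorname{sym}\big(f(X)^\top h(X)\big).$$
Define $\tilde G$ in the same way after setting the missing entries of $f(X)$ and $h(X)$ to zero. Let $\hat G$ solve Step 3 of LSP with penalty $K_fK_h\Omega$. We show that, uniformly over $\mathcal M(r)$,
$$\frac{\mathbb E\|\hat G-G\|_F^2}{n^2d}\le C\Big[r(\sigma_f^2K_h^2+K_f^2\sigma_h^2)+K_fK_h\sigma_f\sigma_h\,r^{3/2}\sqrt c+K_f^2K_h^2\,r^2\log\frac er\Big]+o(1),\tag{A.2}$$
where $C$ is absolute. We may assume $\sigma_f\sigma_h>0$.

**Step 1: A deterministic inequality.** Let $E_f,E_h$ hold the missing entries of $f(X),h(X)$, with zeros elsewhere. Then $\tilde G-G=H-F$, where
$$F=\operatorname{off}\operatorname{sym}\big(f(X)^\top E_h+E_f^\top h(X)\big),\qquad H=\operatorname{off}\operatorname{sym}(E_f^\top E_h).$$
Row $a$ of both $E_f$ and $E_h$ is supported on $T_a$. So $|\langle W,H\rangle|\le K_fK_h\Omega(W)$ for every symmetric $W$ with zero diagonal.

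Put $\Delta=\hat G-G$. Optimality of $\hat G$ gives
$$\langle\hat G-\tilde G,\Delta\rangle\le K_fK_h\big(\Omega(G)-\Omega(\hat G)\big),$$
while
$$\langle\tilde G-G,\Delta\rangle\le\|F\|_F\|\Delta\|_F+K_fK_h\big(\Omega(G)+\Omega(\hat G)\big).$$
Adding these and applying the AM–GM inequality yields
$$\|\Delta\|_F^2\le\|F\|_F^2+4K_fK_h\Omega(G).\tag{A.3}$$

For $i\ne j$, the column $x_i$ is independent of $(x_j,m_j)$. Thus the $(i,j)$ entry of $f(X)^\top E_h$ has second moment at most $\sigma_f^2K_h^2rd$. The same argument applies to $E_f^\top h(X)$. This gives the first term of (A.2).

**Step 2: Removing the selection effect.** Fix $a$. Using independent randomness for each sample, enlarge $T_a$ to a set $T$ that contains each sample with probability exactly $r$. This can only increase $|T|\,\|G[T]\|$.

Condition on $T$. The columns $x_i$ with $i\in T$ remain independent, and each has density at most $1/r$ with respect to $\nu^{\otimes d}$. Couple them, independently over $i$, to columns $x'_i\sim\nu^{\otimes d}$ as in (F3). Write
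$$\bar f_i=\mathbb E[f(x_i')\mid x_i],\qquad\zeta_i=f(x_i)-\bar f_i,$$
and define $\bar h_i,\eta_i$ similarly. Since $|\zeta_{ai}|\le2K_f\,\mathbb P(x_{ai}\ne x'_{ai}\mid x_i)$, we have
$$\mathbb E\|\zeta_i\|^2\le8K_f^2\log(1/r),\qquad\mathbb E\|\eta_i\|^2\le8K_h^2\log(1/r).$$

For $i\ne j$,
$$\langle f(x_i),h(x_j)\rangle=\langle\bar f_i,\bar h_j\rangle+\langle\zeta_i,\bar h_j\rangle+\langle\bar f_i,\eta_j\rangle+\langle\zeta_i,\eta_j\rangle.$$
Jensen's inequality and independence give
$$\mathbb E\langle\zeta_i,\bar h_j\rangle^2\le\mathbb E\langle\zeta_i,h(x'_j)\rangle^2=\sigma_h^2\,\mathbb E\|\zeta_i\|^2.$$
The third term is treated symmetrically, and $\mathbb E\langle\zeta_i,\eta_j\rangle^2\le\mathbb E\|\zeta_i\|^2\,\mathbb E\|\eta_j\|^2$. So the last three terms have $L^2$ norm at most $CK_fK_h\log(e/r)$.

The first term is the conditional expectation of $\langle f(x'_i),h(x'_j)\rangle$ given $X$. Let $\Gamma(t)$ be the expected spectral norm of $G^{f,h}$ for $t$ i.i.d. columns. Apply Jensen's inequality to the matrix of first terms, and bound the rest in Frobenius norm. This gives
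$$\mathbb E\big[\|G[T]\|\ \big|\ T\big]\le\Gamma(|T|)+CK_fK_h|T|\log(e/r).$$

**Step 3: The i.i.d. norm.** With $f_\pm=f/\sigma_f\pm h/\sigma_h$, we have
$$G^{f,h}=\tfrac14\sigma_f\sigma_h\big(G^{f_+,f_+}-G^{f_-,f_-}\big).$$
The variances of $f_\pm$ sum to 4, and $\|\operatorname{off}A\|\le2\|A-tI\|$ for every scalar $t$. By (F2),
$$\Gamma(\lfloor2rn\rfloor)\le(C+o(1))\,\sigma_f\sigma_h\,n(\sqrt{rc}+r).$$
The function $\Gamma$ is nondecreasing, and the event $|T|>2rn$ is negligible. Summing over $a$ gives
$$\frac{\mathbb E\Omega(G)}{n^2d}\le C\big[\sigma_f\sigma_h\,r^{3/2}\sqrt c+K_fK_h\,r^2\log(e/r)\big]+o(1).$$
With (A.3), this proves (A.2).

**Step 4: The three cases.** Estimating the diagonal of $S^*$ by ones costs $O(1/n)$. Part (a) is then (A.2) with $f(x)=h(x)=x$.

If $f$ is a centered truncation of $x$, then for $i\ne j$,
$$\mathbb E\big(\langle x_i,x_j\rangle-\langle f(x_i),f(x_j)\rangle\big)^2\le4d\,\|x-f\|_{L^2(\nu)}^2.\tag{A.4}$$
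Part (c) follows by applying (A.2) at a fixed truncation level and then letting the level grow.

For (b), let $f_0$ be the centered version of $x\mathbf 1\{|x|\le1\}$. For $k\ge1$, let $f_k$ be the centered version of $x\mathbf 1\{2^{k-1}<|x|\le2^k\}$. Then $K_{f_k}\le2^{k+1}$ and $\sigma_{f_k}\lesssim e^{-4^k/C_\nu}$. Choose $k_0$ with $4^{k_0}\asymp\log(e/r)$ so that $f=\sum_{k\le k_0}f_k$ satisfies $\|x-f\|_{L^2}^2\lesssim r$.

Estimate $G^{f,f}=\sum_{k,l\le k_0}G^{f_k,f_l}$ term by term. The series $\sum_k\sigma_{f_k}$ and $\sum_k(K_{f_k}\sigma_{f_k})^{1/2}$ converge. By (A.2), (A.4) and the $L^2$ triangle inequality, the limiting root risk is
$$\lesssim2^{k_0}\sqrt r+(r^{3/2}\sqrt c)^{1/2}+4^{k_0}r\sqrt{\log(e/r)}.$$
Squaring proves (b). □

### A.4 Proof of Theorem 4

Theorems 2 and 3, with $R\le1$, give everything except the Gaussian lower bound $r\log(e/r)$. For that, apply Lemma 1 with $\pi(x)=\mathbf 1\{|x|>t\}$, where $\mathbb P(|x|>t)=r$. Then $R\ge\tau\ge r\max\{1,t^2\}\gtrsim r\log(e/r)$. □

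### A.5 Proof of Theorem 5

Put $W=\operatorname{off}S^*$. By (F2), there is $\lambda\asymp c^{-1/2}$ such that $\|S^*-I\|\le\lambda$ and $\|W\|\le2\lambda$ outside a negligible event. All matrices below are polynomially bounded, so negligible events do not affect limiting expectations.

**Step 1: Upper bound.** Put $Z=S^o-S^*$, and let $P$ be the spectral projector of $S^o$ for $[1-2\lambda,1+2\lambda]$. The estimator in the theorem is $\hat S=I+(S^o-I)P$, so
$$\hat S-S^*=ZP-(S^*-I)(I-P).$$

Let $\Psi=\sum_k\min\{s_k(Z)^2,\lambda^2\}$, where $s_k$ denotes the $k$-th singular value. We have $\|ZP\|\le3\lambda$ and $s_k(ZP)\le s_k(Z)$, so $\|ZP\|_F^2\le9\Psi$. On the range of $I-P$ we have $\|Zv\|\ge\lambda\|v\|$, so $\operatorname{rank}(I-P)\le\Psi/\lambda^2$. Hence $\|\hat S-S^*\|_F^2\le10\Psi$.

For any decomposition $Z=Z_1+Z_2+Z_3$, Weyl's inequality $s_{3k-2}(Z)\le\sum_ls_k(Z_l)$ gives
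$$\Psi\lesssim\|Z_1\|_F^2+\lambda\|Z_2\|_*+\lambda^2\operatorname{rank}Z_3.\tag{A.5}$$

Let $r_i$ be the realized missing fraction of sample $i$. Let $Z_3$ consist of the rows and columns of $Z$ with $r_i>1/8$. Markov's inequality gives $\mathbb E\operatorname{rank}Z_3\le16rn$.

On the remaining principal block, put
$$Q_{ij}=\frac d{N_{ij}}=\frac1{1-\kappa_{ij}},\qquad\kappa_{ij}=r_i+r_j-\frac{\langle m_i,m_j\rangle}d.$$
Entrywise multiplication by a matrix $(\langle y_i,y'_j\rangle)$ multiplies the nuclear norm by at most $\max\|y_i\|\max\|y'_j\|$. This factor is at most $3/8$ for $\kappa$, and hence at most $8/5$ for $Q$, by the geometric series.

Write $E=X-\tilde X$, and let $\circ$ be the entrywise product. On this block $Z=Z_1+Z_2$, where
$$Z_1=(Q-J)\circ W-\tfrac1d\,Q\circ\operatorname{off}(X^\top E+E^\top X),$$
$$Z_2=(Q-J)\circ\operatorname{Diag}S^*+\tfrac1d\,Q\circ\big(E^\top E-2\operatorname{Diag}(E^\top E)\big).$$
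Here $(Q_{ij}-1)^2\lesssim r_i+r_j$. Independence gives $\mathbb E[r_iW_{ij}^2]=\mathbb E[r_i\|x_i\|^2]/d^2\lesssim r/d$ for $i\neq j$. With the bound on $F$ in Appendix A.3, we obtain $\mathbb E\|Z_1\|_F^2\lesssim rn^2/d$.

Since $\|E^\top E\|_*=\|E\|_F^2$, we also have $\mathbb E\|Z_2\|_*\lesssim rn$. By (A.5), the limiting risk is $\lesssim r+\lambda rc+\lambda^2rc\lesssim r\sqrt c$. The choice $\hat S=I$ gives $R_{\rm EC}\le1$.

**Step 2: The bound $R_{\rm EC}\gtrsim r$.** Erase each sample entirely with probability $\min\{r,1/2\}$, independently of the data. Condition on the sets of retained and erased samples, of sizes $n_1$ and $n_2$.

The commutator $[S^o,S^*]$ has the off-diagonal block $S^*_{11}S^*_{12}$, and
$$\mathbb E\|S^*_{11}S^*_{12}\|_F^2=\frac{n_2}d\,\mathbb E\operatorname{tr}\big((S^*_{11})^3\big)\ge\frac{n_1n_2}d$$
by Jensen's inequality. If $\hat S$ commutes with $S^o$, then $\|[S^o,S^*]\|_F\le2\|S^o\|\,\|\hat S-S^*\|_F$. Since $\|S^o\|\le1+\lambda\lesssim1$, we get $R_{\rm EC}\gtrsim r$.

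**Step 3: A mechanism that changes the eigenvectors.** Let $p=\lceil4/r\rceil$, fix an integer $s\ge1$, and put $k=\lfloor d/(ps)\rfloor$. Form $p$ disjoint *panels* of features, each consisting of $k$ blocks of length $s$.

Sample $i$ picks a uniform panel $u_i$ and a uniform vector $w_i\in\{\pm1\}^k$. Each of its entries in block $l$ of that panel is independently tilted by $w_{il}$. All other entries are observed. Each entry is missing with probability at most $1/(2p)\le r$.

Define a matrix $A$ with zero diagonal by
$$A_{ij}=\beta\,\mathbf 1\{u_i=u_j\}\frac{\langle w_i,w_j\rangle}k,\qquad\beta=\frac{\mu^2ks}{4d-3ks}\asymp r.$$
It is independent of $X$. We claim that
$$S^o=I+W+A+\Xi,\qquad\limsup\frac d{n^2}\,\mathbb E\|\Xi\|_F^2\lesssim r.\tag{A.6}$$

Condition on all $u_i,w_i$, and let $\bar N_{ij}$ be the conditional mean of $N_{ij}$. For $i\ne j$, at most $2ks\le rd/2$ features are tilted in either sample. Therefore $(1-r/2)d\le N_{ij}\le d$ and $\operatorname{Var}N_{ij}\le rd$. When $u_i=u_j$, we have $\bar N_{ij}=d-3ks/4$. By the choice of $\beta$,
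$$\langle\tilde x_i,\tilde x_j\rangle=dW_{ij}+\bar N_{ij}A_{ij}+\xi_{ij},$$
where $\xi_{ij}$ is a sum of at most $rd/2$ independent, centered, bounded terms. Thus each term of
$$\Xi_{ij}=\Big(\frac d{N_{ij}}-1\Big)W_{ij}+\Big(\frac{\bar N_{ij}}{N_{ij}}-1\Big)A_{ij}+\frac{\xi_{ij}}{N_{ij}}$$
has second moment $\lesssim r/d$.

On the diagonal, $\Xi_{ii}=\sum_a(x_{ai}^2-1)(1-m_{ai})/N_{ii}$. Given only $u_i$, the tilted blocks and the other features contribute independent centered terms of size $O(s)$. So $\sum_i\mathbb E\,\Xi_{ii}^2=O(1)$, which proves (A.6).

Let $\hat W=\sum_tP_tWP_t$, where the $P_t$ are the eigenprojectors of $S^o$. This is the orthogonal projection of $W$ onto the matrices that commute with $S^o$, and $\|\hat W\|\le\|W\|$. Since $\mathbb E\|S^*-I-W\|_F^2=O(1)$, the oracle risk for this mechanism is
$$\frac d{n^2}\,\mathbb E\|W-\hat W\|_F^2+o(1)=1-\frac d{n^2}\,\mathbb E\|\hat W\|_F^2+o(1).\tag{A.7}$$

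**Step 4: The rate.** The classes $\mathcal M(r)$ are nested, so we may assume $r\sqrt c\le1$. Take $s=\lceil\sqrt c/r\rceil\ge c$.

Outside a negligible event, each panel is chosen by between $n/2p$ and $2n/p$ samples. Applying (F2) to each panel gives $\|A\|\lesssim rs/c\lesssim c^{-1/2}$ outside a negligible event. Also,
$$\mathbb E\|A\|_F^2=\frac{n(n-1)\beta^2}{pk}\asymp\frac{nr}{\sqrt c}.$$

The upper entries of $W$ are uncorrelated with variance $1/d$. Given $A$, it follows that $\mathbb E\operatorname{tr}(A^2W^2)=(n-1)\|A\|_F^2/d$ and $\mathbb E\operatorname{tr}(AWAW)=\|A\|_F^2/d$. Hence
$$\mathbb E\|[A,W]\|_F^2=\frac{2(n-2)}d\,\mathbb E\|A\|_F^2\asymp\frac{n^2}d\cdot\frac r{\sqrt c}.$$

Since $[S^o,\hat W]=0$, we have $[A,W]=[A+W,\,W-\hat W]-[\Xi,\hat W]$. Therefore
$$\|[A,W]\|_F\lesssim c^{-1/2}\big(\|W-\hat W\|_F+\|\Xi\|_F\big).$$
Square this, take expectations, and use (A.6) and (A.7). We obtain $r\sqrt c\lesssim R_{\rm EC}+r$. With Step 2, this gives $R_{\rm EC}\gtrsim r\sqrt c$.

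**Step 5: Convergence to one.** Now take $s=\lfloor c\rfloor$. The matrix $I+A/\beta$ is block diagonal with sample covariance blocks. Its spectral distribution converges to the Marchenko–Pastur law with ratio $s/c\in(1/2,1]$. This law has no atom, and its density is at most $x^{-1/2}$.

Let $(\alpha_l,v_l)$ be the eigenpairs of $A$, and fix $\eta>0$. The limiting expected fraction of pairs with $|\alpha_l-\alpha_{l'}|\le\beta\eta$ is then $\lesssim\sqrt\eta$. Let $W_0$ keep the entries of $W$ on these pairs, in the basis $(v_l)$. Independence gives $\mathbb E[(v_l^\top Wv_{l'})^2\mid A]\le2/d$, so
$$\limsup\frac d{n^2}\,\mathbb E\|W_0\|_F^2\lesssim\sqrt\eta.$$

Dividing the other entries by $\alpha_l-\alpha_{l'}$ gives a matrix $Y$ with $W=W_0+[A,Y]$ and $\|Y\|_F\le\|W\|_F/(\beta\eta)$. Because $[A,\hat W]=-[W+\Xi,\hat W]$,
$$\|\hat W\|_F^2=\langle\hat W,W\rangle\le\|\hat W\|_F\|W_0\|_F+2\|W\|\,\|W+\Xi\|_F\|Y\|_F.$$
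The AM–GM and Cauchy–Schwarz inequalities, with (A.6), now give
$$\limsup\frac d{n^2}\,\mathbb E\|\hat W\|_F^2\lesssim\sqrt\eta+\frac1{\eta\,r\sqrt c}.$$
Choose $\eta=(r\sqrt c)^{-2/3}$ and apply (A.7). □

### A.6 Proof of Theorem 7

Let $\Pi=I-J/n$, so that $\Pi D^*\Pi=-2d\,\Pi S^*\Pi$. Given $\hat D$, put $\hat S=J/n-\Pi\hat D\Pi/(2d)$. Then
$$\hat S-S^*=-\frac1{2d}\Pi(\hat D-D^*)\Pi+\big(\Pi(S^*-I)\Pi-(S^*-I)\big).$$
The last bracket has Frobenius norm at most $2\|(S^*-I)\mathbf 1\|/\sqrt n$, whose second moment is $O(1)$. Hence
$$\sqrt{\mathbb EL(\hat S)}\le\sqrt{\frac{\mathbb E\|\hat D-D^*\|_F^2}{4dn^2}}+o(1),$$
uniformly over mechanisms. For $\pm1$ data, $D^*=2d(J-S^*)$, and the two problems coincide. □
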